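# Orthogonal regularizers for rectangular matrices: which entrywise norms avoid spurious local minimizers?

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the regularizers $\|\mathbf W^\top\mathbf W-\mathbf I_p\|_q$, where $\|\cdot\|_q$ is the entrywise $l^q$ norm and $\mathbf W\in\mathbb R^{n\times p}$ has more columns than rows. For $q=1$ and $n=p-1$, Massart proved that the global minimizers consist of an orthonormal basis and a zero column, and left the other sizes open. We prove that, for all $n<p$, even the local minimizers consist of an orthonormal basis and $p-n$ zero columns. We also give an error bound with dimension-free constants.**

**We then determine how far this extends. Among all exponents $0<q\le\infty$, exactly two, $q=1$ and $q=2$, give a regularizer without spurious local minimizers in every size. For each $q$ strictly between 1 and 2, and for the mutual coherence regularizer ($q=\infty$), local minima can exceed the global minimum by an arbitrarily large factor.**

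## I. Introduction

A common way to keep the weight matrices of a neural network close to orthogonal is to add a norm of $\mathbf W^\top\mathbf W-\mathbf I_p$ to the training loss [2], [3]. For a horizontal matrix ($n<p$) this penalty cannot vanish, and its effect depends on the norm. Massart [1] compared the usual choices through their global minimizers, assuming $n=p-1$ for the entrywise $l^1$ and $l^\infty$ norms.

This leaves two questions. The first, raised in [1] for the $l^1$ norm, is what happens for other sizes. The second is whether a local method can get stuck away from the global minimizers, since these regularizers are nonconvex.

### A. Mathematical formulation

Throughout, $1\le n<p$ and $k=p-n$. To a matrix $\mathbf W\in\mathbb R^{n\times p}$ with columns $\mathbf w_i$ we associate
$$\mathbf X=\mathbf W^\top\mathbf W,\qquad \mathbf E=\mathbf I_p-\mathbf X,$$
and we set
$$f_q(\mathbf W)=\sum_{i,j}|E_{ij}|^q\quad(0<q<\infty),\qquad f_\infty(\mathbf W)=\max_{i,j}|E_{ij}|.$$
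The $\mathrm{Orth}_{l^1}$ regularizer of [3] is $f_1^2$, and the SO and MC regularizers of [2] are $f_2$ and $f_\infty$. All these functions are coercive, so they attain their minima. The possible matrices $\mathbf X$ are the positive semidefinite matrices of rank at most $n$.

A local minimizer is *spurious* if it is not global. We call $\mathbf W$ a *strict* local minimizer if there is $\varepsilon>0$ such that $f_q(\mathbf W')>f_q(\mathbf W)$ whenever $0<\|\mathbf W'^\top\mathbf W'-\mathbf X\|_{\rm F}\le\varepsilon$.

Let $\mathcal M$ be the set of $n\times p$ matrices with $n$ orthonormal columns and $k$ zero columns. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, $\mathbf J_\ell$ is the $\ell\times\ell$ all-ones matrix, and $\mathbf X^+$ is the pseudoinverse. Unless stated otherwise, $\mathbf P$ is the orthogonal projector onto $\ker\mathbf X$.

### B. Results available in the literature

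For $n=p-1$, the global minimizers of $f_1$ form the set $\mathcal M$ [1, Prop. II.3], and those of $f_\infty$ are scaled regular simplices, up to the signs of the columns [1, Props. II.5 and II.6].

If the columns are constrained to have unit norm, $f_q$ becomes a frame energy. Its global minimizers were found for $q=1$ and $p\le 2n$ by Glazyrin and Park [4], and for $q<2$ and $p=n+1$ by Xu and Xu [5]. The case $q=\infty$ is the line packing problem; see [6], [7] for small $k$.

As for local minimizers, it is classical that $f_2$ has no spurious ones [8], [9]. Guan and So [10] and Josz and Lai [11] proved the same for symmetric $l^1$ factorization when both the factor and the target have rank one. In higher rank, [12] describes the $l^1$ loss near the true factors of a corrupted low-rank matrix. These results do not cover $f_1$, whose target has full rank, and we know of no earlier description of the local minimizers of $f_q$ for $q\ne2$.

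### C. Contributions

Our main result is the following.

**Theorem I.1.**

1. *For all $n<p$, the local minimizers of the $\mathrm{Orth}_{l^1}$ regularizer are exactly the elements of $\mathcal M$, and all of them are global. Moreover, $f_1(\mathbf W)\ge k+\frac16\operatorname{dist}_{\rm F}(\mathbf W,\mathcal M)$ for every $\mathbf W$.*
2. *For all $n<p$ and $0<q<2$, the set of global minimizers of $f_q$ is $\mathcal M$.*
3. *Let $0<q\le\infty$. Then $f_q$ is free of spurious local minimizers for all $n<p$ if and only if $q\in\{1,2\}$.*
4. *If $n=p-1$, then $f_q$ has no spurious local minimizer for any $1\le q\le\infty$.*

Part 1 answers the question of [1] and extends the answer from global to local minimizers. Part 4 shows that the differences between norms in part 3 cannot be seen in the setting of [1]. Table I gives the details of part 3. The hardest case is $1<q<2$, where we construct sparse tight frames that are rigid in a quantitative sense.

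TABLE I: Spurious local minimizers of $f_q$.

| Exponent | Spurious local minimizers | Result |
|---|---|---|
| $0<q<1$ | for all $n<p$ | II.7 |
| $q=1$ | none | II.2 |
| $1<q<2$ | for all large $n$ and $k$; arbitrarily bad ones exist | II.10 |
| $q=2$ | none (known) | II.4 |
| $2<q<\infty$ | already for $9\times12$ matrices | II.11 |
| $q=\infty$ | already for $9\times12$ matrices; arbitrarily bad ones exist | II.12 |

## II. Comparison of the entrywise regularizers

### A. Global minimizers for $q<2$

We test the rows of $\mathbf E$ against the kernel of $\mathbf X$, as is done for unit columns in [4], [6]. The lower bound below also follows from the classical comparison of entrywise and Schatten norms.

**Proposition II.1.** *Let $0<q<2$. Then $f_q(\mathbf W)\ge k$, with equality if and only if $\mathbf W\in\mathcal M$.*

*Proof.* Since $\mathbf E\mathbf P=\mathbf P$, we have $\mathbf E^2=\mathbf P+(\mathbf E-\mathbf P)^2$. Hence, for every $i$,
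$$\sum_j|E_{ij}|^q\ge\big((\mathbf E^2)_{ii}\big)^{q/2}\ge P_{ii}^{q/2}\ge P_{ii}.$$
Summing gives $f_q(\mathbf W)\ge\operatorname{tr}\mathbf P\ge k$. Equality forces $\operatorname{tr}\mathbf P=k$, $\mathbf E=\mathbf P$, and $P_{ii}\in\{0,1\}$ for all $i$. Then $\mathbf X$ is a diagonal projector of rank $n$, that is, $\mathbf W\in\mathcal M$. The converse is clear. □

### B. Regularizer based on the entrywise $l^1$ norm

The next result gives a definite amount of descent at every point outside $\mathcal M$. Its use of diagonal dominance is close to the Gershgorin argument for unit vectors in [4, Cor. 3.1].

**Proposition II.2.** *If $\mathbf W\notin\mathcal M$, there are matrices $\mathbf W'\neq\mathbf W$ arbitrarily close to $\mathbf W$ with*
$$f_1(\mathbf W')\le f_1(\mathbf W)-\|\mathbf W'-\mathbf W\|_{\rm F}^2 .$$

*Proof.* For a nonzero column, put $t_i=\|\mathbf w_i\|$ and $c_i=\sum_{j\ne i}|\mathbf w_j^\top\mathbf w_i|/t_i$. If this column alone is rescaled to length $t$, then $f_1$ equals a constant plus
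$$g(t)=|1-t^2|+2c_it.$$
Let $\delta>0$ be small. Rescaling one column proves the claim in three cases.

- If $t_i>1$, then $g(t_i-\delta)-g(t_i)\le-2t_i\delta+\delta^2\le-\delta^2$.
- If $0<t_i<1$, then $g(t_i+\delta)+g(t_i-\delta)-2g(t_i)=-2\delta^2$, so one of the two moves lowers $g$ by at least $\delta^2$.
- If $t_i=1$ and $c_i\ge1$, then $g(1-\delta)-g(1)=2(1-c_i)\delta-\delta^2\le-\delta^2$.

In the remaining case, every nonzero column has $t_i=1$ and $c_i<1$. Let $\mathbf A$ be the submatrix of nonzero columns. Then $\mathbf B=\mathbf A^\top\mathbf A$ is strictly diagonally dominant, hence positive definite.

If $\mathbf B\ne\mathbf I$, replace $\mathbf A$ by
$$\mathbf A\mathbf B^{-1/2}\big((1-\delta)\mathbf B+\delta\mathbf I\big)^{1/2}.$$
The Gram matrix becomes $(1-\delta)\mathbf B+\delta\mathbf I$. Thus $f_1$ decreases by $\delta\|\mathbf B-\mathbf I\|_1$, while $\mathbf W$ moves by $O(\delta)$.

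Otherwise, the nonzero columns (if any) are orthonormal. There are fewer than $n$ of them, because $\mathbf W\notin\mathcal M$. Replace a zero column by a vector of length $\delta$ orthogonal to all columns. This lowers $f_1$ by $\delta^2$. □

We next show that nearly optimal matrices are close to $\mathcal M$.

**Proposition II.3.** *Let $\boldsymbol\Pi$ be the diagonal projector onto the indices of $n$ longest columns of $\mathbf W$. Then*
$$f_1(\mathbf W)-k\ \ge\ \tfrac13\|\mathbf X-\boldsymbol\Pi\|_1\ \ge\ \tfrac16\operatorname{dist}_{\rm F}(\mathbf W,\mathcal M).$$
*The constant $1/3$ is optimal for all $n<p$.*

*Proof.* After permuting columns, write $\mathbf W=(\mathbf A\ \ \mathbf B)$, where $\mathbf A$ holds the $n$ longest ones. Put
$$\alpha=\sum_{i\le n}|1-X_{ii}|,\qquad\sigma=\sum_{i>n}X_{ii},\qquad\omega=\sum_{i\ne j}|X_{ij}|.$$
Then $\Delta:=\|\mathbf X-\boldsymbol\Pi\|_1=\alpha+\sigma+\omega$.

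Here let $\mathbf P$ project onto a $k$-dimensional subspace of $\ker\mathbf X$. Its diagonal entries lie in $[0,1]$ and sum to $k$, and $P_{ij}^2\le P_{ii}(1-P_{ii})\le1/4$ for $i\ne j$. Since $\operatorname{tr}(\mathbf P\mathbf X)=0$,
$$\sigma\le\sum_iP_{ii}X_{ii}=-\sum_{i\ne j}P_{ij}X_{ij}\le\omega/2.$$
Therefore $f_1(\mathbf W)-k\ge\alpha+\omega-\sigma\ge\Delta/3$. Equality holds when the columns are an orthonormal basis, a second copy of one basis vector, and $k-1$ zero vectors.

For the second inequality, take a polar decomposition $\mathbf A=\mathbf Q\mathbf H$. Then
$$\|\mathbf A-\mathbf Q\|_{\rm F}=\|\mathbf H-\mathbf I\|_{\rm F}\le\|\mathbf H^2-\mathbf I\|_{\rm F}\le\|\mathbf A^\top\mathbf A-\mathbf I\|_1\le\Delta.$$
If $\|\mathbf B\|_{\rm F}\ge1$, then $\|\mathbf B\|_{\rm F}\le\sigma\le\Delta$. If not, then
$$\|\mathbf B\|_{\rm F}=\|\mathbf Q^\top\mathbf B\|_{\rm F}\le\|\mathbf A^\top\mathbf B\|_1+\|\mathbf A^\top\mathbf A-\mathbf I\|_1\le\Delta.$$
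So $\mathbf W$ is within $2\Delta$ of $(\mathbf Q\ \ \mathbf 0)\in\mathcal M$. □

This proves parts 1 and 2 of Theorem I.1.

### C. Optimality conditions and the Frobenius norm

The two lemmas below adapt the standard optimality conditions for low-rank problems. For $1<q<\infty$, define $\mathbf S$ by
$$S_{ij}=\operatorname{sign}(E_{ij})|E_{ij}|^{q-1}.$$
The gradient of $f_q$ is $-2q\mathbf W\mathbf S$. Whenever $\mathbf X\mathbf S=\mathbf 0$,
$$f_q(\mathbf W)=\operatorname{tr}(\mathbf E\mathbf S)=\operatorname{tr}\mathbf S.\tag{1}$$

**Lemma II.4.** *For $1<q<\infty$, every local minimizer satisfies $\mathbf X\mathbf S=\mathbf 0$ and $\operatorname{rank}\mathbf X=n$. In particular, $f_2$ has no spurious local minimizer.*

*Proof.* Stationarity gives $\mathbf X\mathbf S=\mathbf 0$. By (1), $\operatorname{tr}\mathbf S>0$, so $\mathbf y^\top\mathbf S\mathbf y>0$ for some $\mathbf y$. If $\operatorname{rank}\mathbf W<n$, choose a unit vector $\mathbf u$ with $\mathbf u^\top\mathbf W=\mathbf 0$. Then $\mathbf W+t\mathbf u\mathbf y^\top$ has Gram matrix $\mathbf X+t^2\mathbf y\mathbf y^\top$, and $f_q$ changes by $-qt^2\mathbf y^\top\mathbf S\mathbf y+o(t^2)$, a contradiction.

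For $q=2$ we have $\mathbf S=\mathbf E$, so $\mathbf X$ is a projector of rank $n$. All local minimizers thus have the same value $k$. □

Now assume $\operatorname{rank}\mathbf X=n$, and let $\mathbf X-\mathbf T$ be a nearby Gram matrix of rank at most $n$. Its compression to the range of $\mathbf X$ is invertible, so the corresponding Schur complement vanishes. This gives
$$\mathbf P\mathbf T\mathbf P=-\mathbf P\mathbf T\mathbf X^+\mathbf T\mathbf P+O(\|\mathbf T\|_{\rm F}^3).\tag{2}$$
Call a symmetric matrix $\mathbf T$ *admissible* if $\mathbf P\mathbf T\mathbf P=\mathbf 0$ and $T_{ij}=0$ whenever $E_{ij}=0$.

**Lemma II.5.** *Let $1<q<\infty$, $\operatorname{rank}\mathbf X=n$ and $\mathbf X\mathbf S=\mathbf 0$. Assume that $q<2$ or that $\mathbf E$ has no zero entry. If*
$$(q-1)\sum_{E_{ij}\ne0}|E_{ij}|^{q-2}T_{ij}^2>2\operatorname{tr}(\mathbf S\mathbf T\mathbf X^+\mathbf T)\tag{3}$$
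*for every admissible $\mathbf T\ne\mathbf 0$, then $\mathbf W$ is a strict local minimizer.*

*Proof.* Let $D(\mathbf T)$ be the left side of (3) minus the right side. Since $\mathbf S=\mathbf P\mathbf S\mathbf P$, Taylor's formula and (2) show that passing from $\mathbf X$ to a nearby Gram matrix $\mathbf X-\mathbf T$ changes $f_q$ by
$$\frac q2D(\mathbf T)+\sum_{E_{ij}=0}|T_{ij}|^q+O(\|\mathbf T\|_{\rm F}^3).$$
Suppose this is nonpositive along a sequence of nonzero matrices $\mathbf T\to\mathbf 0$. Pass to a subsequence on which $\mathbf T/\|\mathbf T\|_{\rm F}$ converges to some $\mathbf T^*$. By (2), $\mathbf P\mathbf T^*\mathbf P=\mathbf 0$.

The middle sum is $O(\|\mathbf T\|_{\rm F}^2)$. Either it is empty or $q<2$, so $\mathbf T^*$ vanishes wherever $\mathbf E$ does. Thus $\mathbf T^*$ is admissible. Dividing by $\|\mathbf T\|_{\rm F}^2$ gives $D(\mathbf T^*)\le0$, contradicting (3). □

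### D. The case $n=p-1$

**Proposition II.6.** *Let $n=p-1$ and $1\le q\le\infty$. Then every local minimizer of $f_q$ is global. For $q>2$, the minimizers are the matrices with $\mathbf E=\mathbf s\mathbf s^\top/p$, where $\mathbf s\in\{\pm1\}^p$.*

*Proof.* We first note that Gram matrices of rank at most $n$ tending to $\mathbf X$ have factors tending to $\mathbf W$. Indeed, any sequence of factors is bounded, and each of its limit points is $\mathbf Q\mathbf W$ for some orthogonal $\mathbf Q$. We may therefore perturb $\mathbf X$ instead of $\mathbf W$.

The cases $q=1,2$ are settled above. For other finite $q$, Lemma II.4 and (1) give $\mathbf S=\mathbf v\mathbf v^\top$ with $\mathbf v\in\ker\mathbf X$. Taking signed entrywise powers, $\mathbf E=\mathbf y\mathbf y^\top$ for some $\mathbf y$, and $\|\mathbf y\|=1$ because $\mathbf X$ is singular.

Every unit vector $\mathbf y$ is feasible, with value $(\sum_i|y_i|^q)^2$. So $(y_i^2)_i$ locally minimizes $\sum_ix_i^{q/2}$ on the probability simplex. It is a vertex if $q<2$, by strict concavity, and the barycenter if $q>2$, by strict convexity.

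Now let $q=\infty$ and $\varepsilon=\|\mathbf E\|_\infty$. Choose a unit vector $\mathbf v\in\ker\mathbf X$ and $\mathbf s\in\{\pm1\}^p$ with $s_iv_i=|v_i|$. Then $1=\mathbf v^\top\mathbf E\mathbf v\le\varepsilon(\mathbf s^\top\mathbf v)^2$. For $0\le t\le1$, put
$$\mathbf E_t=(1-t)\mathbf E+t\varepsilon\mathbf s\mathbf s^\top.$$
We have $\|\mathbf E_t\|_\infty\le\varepsilon$, and the largest eigenvalue of $\mathbf E_t$ satisfies $\lambda_t\ge\mathbf v^\top\mathbf E_t\mathbf v\ge1$.

The matrices $\mathbf I-\mathbf E_t/\lambda_t$ are positive semidefinite and singular, and they tend to $\mathbf X$ as $t\to0$. Local minimality forces $\lambda_t=1$ for small $t>0$. Hence $\mathbf E_t\mathbf v=\mathbf v$, which gives $\mathbf v=\varepsilon(\mathbf s^\top\mathbf v)\mathbf s$. So $\mathbf v=\mathbf s/\sqrt p$ and $\varepsilon=1/p$. Finally, $\mathbf s^\top\mathbf E\mathbf s=p$ forces $\mathbf E=\mathbf s\mathbf s^\top/p$.

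In each case, all the candidates found have the same value, so they are global minimizers. □

### E. Regularizers with exponent $q<1$

**Proposition II.7.** *For $0<q<1$ and all $n<p$, the function $f_q$ has a spurious strict local minimizer.*

*Proof.* Let $\mathbf e_j$ denote the standard basis vectors, and take $\mathbf W=(\mathbf I_n\ \ \mathbf e_1\ \ \mathbf 0)$, which has value $k+1$. The nonzero entries of $\mathbf E$ are in positions $(1,n+1)$, $(n+1,1)$ and $(j,j)$ for $j>n+1$. The kernel of $\mathbf X$ contains $\mathbf e_1-\mathbf e_{n+1}$ and each $\mathbf e_j$ with $j>n+1$. So the only admissible matrix is zero.

Passing from $\mathbf X$ to $\mathbf X-\mathbf T$ changes $f_q$ by $\sum_{E_{ij}=0}|T_{ij}|^q+O(\|\mathbf T\|_{\rm F})$. Suppose this is nonpositive along a sequence of nonzero matrices $\mathbf T\to\mathbf 0$. By (2) and $q<1$, every limit point of $\mathbf T/\|\mathbf T\|_{\rm F}$ is then admissible, a contradiction. □

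### F. Regularizers with exponent $1<q<2$

In this range, Lemma II.5 only requires us to control perturbations that preserve the zeros of $\mathbf E$. We will take $\ker\mathbf X$ to be the column space of a sparse matrix $\mathbf V$, chosen so that such perturbations barely move it.

*Labels on a complete graph.* Let $K_r$ be the complete graph on $\{1,\dots,r\}$. A *cut* is the set of edges between a vertex subset and its complement. Given edge labels $h_{ij}=h_{ji}\in\mathbb F_2^m$ and $\xi\in\mathbb F_2^m$, let $\Gamma_\xi$ be the graph formed by the edges $ij$ with $\xi\cdot h_{ij}=1$.

**Lemma II.8.** *For all large $r$ and $m=\lfloor7r/2\rfloor$, there are labels with the following properties.*

*(a) If all edges of a set $F$ meet one set of at most three vertices, then $\sum_{ij\in F}h_{ij}=0$ if and only if $F$ is a cut.*

*(b) For every $\xi$, each component of $\Gamma_\xi$ is an isolated vertex or contains an odd cycle.*

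*Proof.* Let $\mathcal Z$ be the binary space of edge sets in which all degrees are even. Its orthogonal complement is the space of cuts. Choose the $m$ coordinates of the labeling independently and uniformly in $\mathcal Z$.

The labels of a cut sum to zero. Those of any other edge set sum to zero with probability $2^{-m}$. So (a) fails with probability at most $r^32^{3r-m}=o(1)$.

For $\xi\ne0$, the graph $\Gamma_\xi$ is uniform in $\mathcal Z$. The probability that it avoids a given edge set $F$ is therefore $2^{-|F|}$ times the number of cuts contained in $F$.

A bipartite component with an edge contains a cycle, since its degrees are even. So it has $t\ge4$ vertices, and there are at most $(2r)^t$ choices for its two sides $A_1,A_2$. The graph must avoid the set $F$ of edges that leave $A_1\cup A_2$ or lie within one side, and
$$|F|\ge t(r-t)+t^2/4-t/2.$$
Since $K_r-F$ has at most two components, $F$ contains at most two cuts. Hence (b) fails with probability at most
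$$2^{m+1}\sum_{t=4}^r2^{-\psi(t)},\qquad\psi(t)=t\big(r-\tfrac34t-\tfrac12-\log_2(2r)\big).$$
The function $\psi$ is concave, with $\psi(4)=4r-O(\log r)$ and $\psi(r)=r^2/4-O(r\log r)$. The bound is thus $2^{m-4r+O(\log r)}=o(1)$. □

Fix such labels with $r\equiv1\pmod4$, and let $H_i$ be the span of the $h_{ij}$, $j\ne i$. The cuts whose edges all meet a given set of $t\le3$ vertices form a space of dimension $t$. By (a), for distinct $i,j,l$,
$$\dim H_i=r-2,\qquad\dim(H_i+H_j)=2r-5,\qquad\dim(H_i+H_j+H_l)=3r-9.$$
Property (a) also gives $h_{ij}\ne0$ and $h_{ij}\ne h_{il}$. It follows that
$$H_i\cap H_j=\{0,h_{ij}\},\qquad h_{ij}\notin H_l,\qquad\dim\big((H_i+H_l)\cap(H_j+H_l)\big)=r-1.\tag{4}$$

Orient $K_r$ so that every vertex has outdegree $(r-1)/2$, an even number. Set $\chi_i(h_{ij})=-1$ if $i\to j$, and $\chi_i(h_{ij})=1$ otherwise. The only nontrivial relation among the generators of $H_i$ is $\sum_jh_{ij}=0$. So $\chi_i$ extends to a character of $H_i$, and
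$$\chi_i(h_{ij})=-\chi_j(h_{ij}).\tag{5}$$

*The matrix $\mathbf V$.* Put
$$p=2^m,\qquad d=2^{r-2},\qquad k=rp/d,\qquad n=p-k.$$
A *block of class $i$* is a coset of $H_i$. There are $k$ blocks, and each point of $\mathbb F_2^m$ lies in $r$ of them. For a block $a=g_a+H_i$, let $\mathbf v_a(g)=\chi_i(g+g_a)$ on $a$, and $\mathbf v_a(g)=0$ elsewhere. Let $\mathbf V\in\mathbb R^{p\times k}$ have columns $\mathbf v_a$. We record three facts.

- **(V1)** Distinct blocks are disjoint, or have classes $i\ne j$ and meet in a pair $\{g,g+h_{ij}\}$. By (5), the product of their two vectors takes opposite signs on this pair. Hence $\mathbf V^\top\mathbf V=d\mathbf I_k$.
- **(V2)** The matrix $\mathbf G=\mathbf V\mathbf V^\top$ has diagonal entries $r$ and off-diagonal entries in $\{0,\pm1\}$. Indeed, $G_{gg'}=\sum_{i:\,g+g'\in H_i}\chi_i(g+g')$. For $g\ne g'$, (4) and (5) show that this sum has at most one term, or two terms that cancel.
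- **(V3)** If two distinct blocks $a,b$ meet, then at most $2r$ other blocks meet both. To see this, let $i,j$ be their classes. Such a block has class $l\ne i,j$ and lies in $(g_a+H_i+H_l)\cap(g_b+H_j+H_l)$. By (4), this set contains at most two cosets of $H_l$.

The next lemma is the key estimate. The trivial bound would have the exponentially large factor $d$ in place of $5r^5$.

**Lemma II.9.** *Let $\mathbf T$ be symmetric, with $T_{gg'}=0$ unless $g$ and $g'$ lie in a common block. If $\mathbf V^\top\mathbf T\mathbf V=\mathbf 0$, then*
$$\|\mathbf T\mathbf V\|_{\rm F}^2\le5r^5\|\mathbf T\|_{\rm F}^2.$$

*Proof.* Assume $\|\mathbf T\|_{\rm F}=1$. Assign each unordered pair $\{g,g'\}$ with $T_{gg'}\ne0$ (allowing $g=g'$) to one block containing it. This writes $\mathbf T=\sum_c\mathbf T_c$, where the $\mathbf T_c$ are symmetric, have disjoint supports, and vanish outside $c\times c$. Split
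$$\mathbf T\mathbf v_a=\mathbf u_a+\mathbf z_a,\qquad\mathbf u_a=\mathbf T_a\mathbf v_a,\qquad\mathbf z_a=\sum_{c\ne a}\mathbf T_c\mathbf v_a.$$
By (V1), each number $\mathbf z_a(g)$ is a signed sum of at most $2r$ entries $T_{gg'}$ with $g'\in a$. Each entry is used for at most $r$ blocks $a$. By the Cauchy–Schwarz inequality,
$$\sum_a\|\mathbf z_a\|^2\le2r^2.\tag{6}$$

Next, let $a\ne b$ be blocks that meet. The equation $\mathbf v_a^\top\mathbf T\mathbf v_b=0$ reads
$$\mathbf v_b^\top\mathbf u_a+\mathbf v_a^\top\mathbf u_b=-\sum_{c\ne a,b}\mathbf v_a^\top\mathbf T_c\mathbf v_b.$$
By (V1) and (V3), the right side is a signed sum of at most $8r$ entries $T_{gg'}$ with $g\in a$ and $g'\in b$. Each entry is used for at most $r^2$ ordered pairs $(a,b)$. Summing over all such ordered pairs,
$$\sum_{(a,b)}(\mathbf v_b^\top\mathbf u_a+\mathbf v_a^\top\mathbf u_b)^2\le8r^3.\tag{7}$$

Define $\phi_i(g)=\mathbf v_a(g)\mathbf u_a(g)$, where $a$ is the block of class $i$ containing $g$. Since $\mathbf u_a$ is supported on $a$, we have $\sum_i\|\phi_i\|^2=\sum_a\|\mathbf u_a\|^2$. By (V1), inequality (7) becomes
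$$\sum_{i<j}\sum_g\big[(\phi_i+\phi_j)(g)-(\phi_i+\phi_j)(g+h_{ij})\big]^2\le8r^3.$$
Let $\hat\phi_i(\xi)=p^{-1/2}\sum_g(-1)^{\xi\cdot g}\phi_i(g)$. Parseval's identity gives
$$\sum_\xi L_\xi\le2r^3,\qquad L_\xi:=\sum_{ij\in\Gamma_\xi}\big(\hat\phi_i(\xi)+\hat\phi_j(\xi)\big)^2.\tag{8}$$
We bound the coefficients $\hat\phi_i(\xi)$ in two groups.

Suppose first that $i$ is not isolated in $\Gamma_\xi$. By Lemma II.8(b), we can follow a shortest path from $i$ to an odd cycle, go around the cycle, and return. This closed walk has odd length and uses at most $r$ distinct edges, each at most twice. The alternating sum of the numbers $\hat\phi_j(\xi)+\hat\phi_l(\xi)$ over its successive edges $jl$ equals $2\hat\phi_i(\xi)$. Hence $\hat\phi_i(\xi)^2\le rL_\xi$. By (8), the squares of all these coefficients sum to at most $2r^5$.

The vertex $i$ is isolated in $\Gamma_\xi$ exactly when $\xi\in H_i^\perp$. Keeping only these frequencies amounts to averaging $\phi_i$ over the cosets of $H_i$. Using $\mathbf v_a^\top\mathbf T\mathbf v_a=0$ and (6), we get
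$$\sum_i\sum_{\xi\in H_i^\perp}\hat\phi_i(\xi)^2=\sum_a\frac{(\mathbf v_a^\top\mathbf u_a)^2}{d}=\sum_a\frac{(\mathbf v_a^\top\mathbf z_a)^2}{d}\le2r^2.$$

Altogether $\sum_a\|\mathbf u_a\|^2\le2r^5+2r^2$. With (6), this yields $\|\mathbf T\mathbf V\|_{\rm F}^2\le4r^5+8r^2\le5r^5$. □

**Proposition II.10.** *Let $1<q<2$. For every $C>1$, there are $n<p$ and a strict local minimizer $\mathbf W$ with $f_q(\mathbf W)>C\min f_q$, all of whose columns have the same nonzero length. Moreover, $f_q$ has a spurious strict local minimizer whenever $n$ and $p-n$ are both sufficiently large in terms of $q$.*

*Proof.* Use the construction above. Put $\kappa=r^{1/(q-1)}$ and $\nu=d+\kappa-r$, and define
$$\mathbf X=\frac{d\mathbf I-\mathbf G}{\nu},\qquad\mathbf E=\frac{\mathbf G+(\kappa-r)\mathbf I}{\nu}.$$
By (V1), $\mathbf P=\mathbf G/d$ is a projector of rank $k$, and $\mathbf X=(d/\nu)(\mathbf I-\mathbf P)$. So $\mathbf X$ is a Gram matrix of rank $n$. Its diagonal is constant.

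By (V2), $\mathbf E$ has diagonal entries $\kappa/\nu$ and off-diagonal entries in $\{0,\pm1/\nu\}$. Since $\kappa^{q-1}=r$, we obtain $\mathbf S=\nu^{1-q}\mathbf G$, and hence $\mathbf X\mathbf S=\mathbf 0$.

Let $\mathbf T$ be admissible with $\|\mathbf T\|_{\rm F}=1$. It satisfies the hypotheses of Lemma II.9. As $\mathbf X^+\preceq(\nu/d)\mathbf I$,
$$2\operatorname{tr}(\mathbf S\mathbf T\mathbf X^+\mathbf T)\le\frac{2\nu^{2-q}}d\|\mathbf T\mathbf V\|_{\rm F}^2\le\frac{10r^5}{2^{r-2}}\,\nu^{2-q}.$$
The left side of (3) is at least $(q-1)\kappa^{q-2}\nu^{2-q}$. Since $\kappa$ is a fixed power of $r$, inequality (3) holds for large $r$, and Lemma II.5 applies.

By (1), $f_q(\mathbf W)=kd\nu^{1-q}$, whereas $\min f_q=k$. As $r\to\infty$ we have $\nu/d\to1$, so the ratio is asymptotic to $d^{2-q}$ and tends to infinity.

For the last statement, fix one spurious example and replace $\mathbf X$ by $\mathbf X\oplus\mathbf I\oplus\mathbf 0$, with new blocks of arbitrary sizes. The equation $\mathbf X\mathbf S=\mathbf 0$ still holds. Admissible matrices vanish outside the first block, so (3) still holds too. The gap to the global minimum is unchanged. □

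### G. Regularizers with exponent $q>2$, including the $l^\infty$ norm

Here we compare two configurations in which an equiangular system is repeated in the kernel of $\mathbf X$. This type of configuration was used by Bukh and Cox [6] for $q=\infty$.

**Proposition II.11.** *Let $2<q<\infty$, let $p$ be a multiple of $12$, and let $n=p-3$. Then $f_q$ has a spurious strict local minimizer.*

*Proof.* Put $\tau=1/(q-1)\in(0,1)$, $\beta=1/(1+3^\tau)$ and $\ell=p/4$. Define
$$\mathbf E=(\mathbf I_4-\beta\mathbf J_4)\otimes\mathbf J_\ell/\ell.$$
The eigenvalues of $\mathbf X=\mathbf I-\mathbf E$ are $0$ (three times), $4\beta>1$ (once), and $1$. Thus $\mathbf X$ is a Gram matrix of rank $n$, with
$$\mathbf P=(\mathbf I_4-\mathbf J_4/4)\otimes\mathbf J_\ell/\ell,\qquad\mathbf X^+\preceq\mathbf I-\mathbf P.$$
The entries of $\mathbf E$ are $3^\tau\beta/\ell$ and $-\beta/\ell$. Hence $\mathbf S=4\beta(\beta/\ell)^{q-2}\mathbf P$, and $\mathbf X\mathbf S=\mathbf 0$. For symmetric $\mathbf T$,
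$$2\operatorname{tr}(\mathbf S\mathbf T\mathbf X^+\mathbf T)\le8\beta(\beta/\ell)^{q-2}\|\mathbf P\mathbf T(\mathbf I-\mathbf P)\|_{\rm F}^2\le4\beta(\beta/\ell)^{q-2}\|\mathbf T\|_{\rm F}^2.$$
The left side of (3) is at least $(q-1)(\beta/\ell)^{q-2}\|\mathbf T\|_{\rm F}^2$. So it suffices to check $4\beta<q-1$, that is, $1+3^\tau-4\tau>0$. This convex function of $\tau$ vanishes at $1$, where its derivative is $3\ln3-4<0$. It is therefore positive for $\tau<1$, and Lemma II.5 gives a strict local minimizer.

To show that it is spurious, let $\mathbf C$ be a symmetric conference matrix of order $6$: it has zero diagonal, other entries $\pm1$, and $\mathbf C^2=5\mathbf I$. Put
$$\mathbf E'=\frac{6}{p\,(1+5^{(1-\tau)/2})}\,(\mathbf I_6+5^{-\tau/2}\mathbf C)\otimes\mathbf J_{p/6}.\tag{9}$$
Its largest eigenvalue is $1$, with multiplicity three, so $\mathbf X'=\mathbf I-\mathbf E'$ is a Gram matrix of rank $n$. The associated matrix $\mathbf S'$ is a multiple of $(\mathbf I_6+\mathbf C/\sqrt5)\otimes\mathbf J_{p/6}$, so $\mathbf X'\mathbf S'=\mathbf 0$.

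By (1), the two values of $f_q$ are $pE_{11}^{q-1}$ and $p(E'_{11})^{q-1}$, where $E_{11}=4/(p(1+3^{-\tau}))$. With $u=1-\tau$, the inequality $E'_{11}<E_{11}$ is equivalent to
$$(1/\sqrt5)^u+(3/\sqrt5)^u<2.$$
The left side is convex in $u$, and equals $2$ at $u=0$ and $4/\sqrt5<2$ at $u=1$. The inequality follows. □

**Proposition II.12.** *If $k\ge2$ and $k+1$ divides $p$, the MC regularizer has a strict local minimizer of value $(k+1)/(2p)$. It is spurious when $k=3$ and $12$ divides $p$. If $k$ is a power of two and $2k(k+1)$ divides $p$, its value is at least $\sqrt{k/8}$ times the global minimum.*

*Proof.* Put $\ell=p/(k+1)$ and
$$\mathbf E=(\mathbf I_{k+1}-\mathbf J_{k+1}/2)\otimes\mathbf J_\ell/\ell.$$
All its entries have modulus $(k+1)/(2p)$. The matrix $\mathbf X=\mathbf I-\mathbf E$ is positive semidefinite of rank $n$, with $\mathbf P=(\mathbf I_{k+1}-\mathbf J_{k+1}/(k+1))\otimes\mathbf J_\ell/\ell$. The entries of $\mathbf P$ have modulus at least $1/p$ and the same signs as those of $\mathbf E$.

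Consequently, $\|\mathbf E+\mathbf T\|_\infty\le\|\mathbf E\|_\infty$ implies $\operatorname{tr}(\mathbf P\mathbf T)\le-\|\mathbf T\|_1/p$. For a nearby Gram matrix $\mathbf X-\mathbf T$, however, (2) gives $\operatorname{tr}(\mathbf P\mathbf T)=O(\|\mathbf T\|_{\rm F}^2)$. For small $\mathbf T$ these two facts force $\mathbf T=\mathbf 0$, which proves strict local minimality.

For $k=3$, the matrix (9) with $\tau=0$ gives the value $6/((1+\sqrt5)p)<2/p$.

If $k$ is a power of two, let $\mathbf H$ be the Sylvester Hadamard matrix of order $2k$, which is symmetric with trace zero. The matrix $\mathbf E'=(\sqrt{2k}/p)\,\mathbf H\otimes\mathbf J_{p/(2k)}$ has largest eigenvalue $1$, with multiplicity $k$. Hence $\min f_\infty\le\sqrt{2k}/p$, and the ratio is at least $(k+1)/(2\sqrt{2k})\ge\sqrt{k/8}$. □

This completes the proof of Theorem I.1.

## III. Interpretation for regularized training

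The experiments in [1] show that the $\mathrm{Orth}_{l^1}$ regularizer switches off units in layers that are far from square. Proposition II.3 shows that, at a global optimum, this effect is already exact for a finite regularization weight.

**Corollary III.1.** *Let $\mathcal L:\mathbb R^{n\times p}\to\mathbb R$ be $K$-Lipschitz for the Frobenius norm, and let $\lambda>3K/(p-n)$. Then every global minimizer of $\mathcal L+\lambda f_1^2$ has $n$ orthonormal columns and $p-n$ zero columns.*

*Proof.* By Proposition II.3,
$$f_1(\mathbf W)^2-k^2\ge2k\,(f_1(\mathbf W)-k)\ge\frac k3\operatorname{dist}_{\rm F}(\mathbf W,\mathcal M).$$
Moving a matrix outside $\mathcal M$ to a nearest point of $\mathcal M$ therefore strictly lowers the objective. □

By transposition, the same holds for the rows of a vertical matrix penalized by $\|\mathbf W\mathbf W^\top-\mathbf I\|_1^2$. The corollary concerns global minimizers only, since adding a loss may create new local ones.

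One might wish to make the $l^1$ penalty differentiable by raising the exponent slightly above 1. This leaves the global minimizers of the regularizer unchanged (Proposition II.1). For suitable large sizes, however, it creates strict local minimizers in which no unit is switched off (Proposition II.10).

## IV. Conclusion

For every horizontal size, the local and global minimizers of the $\mathrm{Orth}_{l^1}$ regularizer coincide, and consist of an orthonormal basis padded with zero columns. The Frobenius norm is the only other entrywise $l^q$ norm that avoids spurious local minimizers in all sizes. We have not determined the global minimizers for $q>2$ and $p-n\ge2$. Our examples for $1<q<2$ are very large, and it would be useful to know the smallest size at which spurious local minimizers appear.
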